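\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rmax}{\R_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lres}{\backslash}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title[Max-plus finite elements without assembly]{Max-plus finite elements without assembly: linear time products by twisted matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Max-plus algebra, finite element method, Hamilton-Jacobi equation, twist condition, matrix searching, $c$-transform, complexity.}
\subjclass[2020]{Primary 49L20; Secondary 65M60, 15A80, 68W40}

\begin{document}
\begin{abstract}
The mass and stiffness matrices of the max-plus finite element method are full, and each entry is the value of an optimization problem. We ask how many such problems a time step requires. We prove that a $C^2$ kernel with invertible mixed Hessian, sampled on regular grids of step $h$ in two boxes of $\R^n$, can be multiplied exactly by an arbitrary max-plus vector with $O(h^{-n})$ operations and evaluations of entries, in any fixed dimension. On a box, for $C^2$ control affine dynamics, convex control constraints and a $C^2$ Lagrangian strongly concave in the control, the same algorithm performs a small time step of the method with $O(h^{-n})$ operations and concave programs, instead of $h^{-2n}$. Without state constraints, for a Hamiltonian with Lipschitz gradient and continuous maximizing control, a semiconvex terminal reward and a Lipschitz value function, a related scheme reaches the accuracy $\eps$ on a box with $O(\eps^{-n/2})$ operations and convex subproblems. This is the order of the number of quadratic finite elements needed to write the answer.
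\end{abstract}
\maketitle

\section{Introduction}
Let $v^t(x)$ be the value of the optimal control problem
\begin{subequations}\label{problem}
\begin{gather}
\text{maximize }\int_0^t\ell(x(s),u(s))\,ds+\phi(x(t)),\\
\dot x(s)=f(x(s),u(s)),\quad x(0)=x,\quad x(s)\in X,\quad u(s)\in U,
\end{gather}
\end{subequations}
where $X\subset\R^n$, $U\subset\R^m$, $0\le t\le T$, and the controls are measurable. The corresponding Hamilton-Jacobi equation is
\begin{equation}\label{HJ}
\partial_tv=H(x,\nabla_xv),\qquad H(x,p)=\sup_{u\in U}\big(\ell(x,u)+p\cdot f(x,u)\big).
\end{equation}
The Lax-Oleinik semigroup $S^t:\phi\mapsto v^t$ commutes with suprema and with the addition of constants. In other words, it is linear over the max-plus semiring $\rmax=(\R\cup\{-\infty\},\max,+)$.

Fleming and McEneaney~\cite{FM} based a numerical method on this linearity. Akian, Gaubert and Lakhoua~\cite{AGL05,AGL08} then developed a max-plus finite element method, in which a time step consists of a product by a stiffness matrix followed by a residuation by a mass matrix. They showed in~\cite{AGL05} that, for a class of problems, the entries of these matrices can be obtained by convex optimization. Unlike their classical counterparts, however, the two matrices are full. On grids of step $h$, there are about $h^{-n}$ unknowns and $h^{-2n}$ entries. When the Hessian of the finite elements is fixed, discarding the pairs of distant centers only gains a constant factor. We ask \emph{how many optimization problems must really be solved to perform one time step exactly}.

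Fast max-plus products are known for special kernels. In dimension one, the algorithm of Aggarwal, Klawe, Moran, Shor and Wilber~\cite{SMAWK} multiplies a Monge matrix by a vector in linear time. Kernels of the form $\sum_i\kappa_i(x_i,y_i)$ are treated one coordinate at a time, as in the fast Legendre and distance transforms~\cite{Lucet,FH} and in the integrators of~\cite{BFZ} for separable Hamiltonians. A stiffness matrix loses this form when the dynamics couples the coordinates. Freezing $n-1$ coordinates of $x$ and of $y$, and using~\cite{SMAWK} on the remaining pair, leads to $h^{-(2n-1)}$ operations. Recently, Bao, Zhang and Yu~\cite{BZY} obtained a linear time $c$-transform for a reflector design problem, under additional assumptions on the discrete potential being transformed. We know of no linear bound in dimension $n\ge2$ that holds for general nondegenerate kernels and arbitrary vectors.

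We prove such a bound. Theorem~\ref{th-product} computes the product exactly, with $O(h^{-n})$ operations and evaluations of entries, for every $C^2$ kernel with invertible mixed Hessian sampled on regular grids. Nothing is assumed on the vector, and nothing is precomputed on the matrix. The theorem also covers certain $C^{1,1}$ kernels and nonsmooth perturbations, and this yields two applications.

The first one is the method of~\cite{AGL05} itself, on a box, with quadratic finite elements and Lipschitz test functions (Theorem~\ref{th-fem}). For bounded Lipschitz data, a time step $\delta\le1$ costs $O(h^{-n}(1+\delta/h)^n)$. For $C^2$ data, with $U$ closed and convex, $f$ affine in $u$ and $\ell$ strongly concave in $u$, it costs $O(h^{-n})$ as soon as $\delta$ is below a threshold independent of $h$. The iterates of the method are unchanged.

The second one concerns the cost of a prescribed accuracy $\eps$. Gaubert, McEneaney and Qu~\cite{GMQ} showed that about $\eps^{-n/2}$ quadratic finite elements are needed to approximate a smooth value function. With that many elements, full matrices have $\eps^{-n}$ entries. Theorem~\ref{th-opt} brings the total cost down to $O(\eps^{-n/2})$, for a variant of the scheme of~\cite{FM}. It assumes that $X=\R^n$, that $H$ has a Lipschitz gradient and a continuous maximizing control, that $\phi$ is semiconvex and that $v^t$ is Lipschitz. The value function may have kinks. In both applications, as in the oracle model of Akian, Gaubert and Liu~\cite{AGLiu}, an elementary optimization problem counts for one unit. All constants depend on $n$, and the curse of dimensionality is not removed.

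Several ingredients come from elsewhere. Hierarchical pruning of pairs of cells is used in~\cite{KLF,SS}, and the multilevel max-plus method of~\cite{AGLiu} refines its grids near optimal trajectories. Our count of nearly optimal pairs is a discrete form of Minty's argument~\cite{Minty}, which was extended to nondegenerate transport costs by McCann, Pass and Warren~\cite{MPW}, and to their duality gaps by Carlier, Pegon and Tamanini~\cite{CPT}. The difficulty is to find these pairs in linear time, since neither the input nor the output is smooth enough to be sampled on a coarse grid. We coarsen the matrix only, and we handle the vectors on the finest grid, at every level, through envelopes of lines.

Section~\ref{s-prelim} fixes the notation and recalls two facts on envelopes. The algorithm is given in Section~\ref{s-product} and applied to finite elements in Section~\ref{s-fem}. Section~\ref{s-opt} relates cost and accuracy. Section~\ref{s-ex} contains examples and lower bounds.

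\section{Preliminaries on max-plus finite elements and envelopes of lines}\label{s-prelim}
\subsection{Mass and stiffness matrices}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $l^1$-norm and $\|\cdot\|$ for the Euclidean operator norm. A \emph{box} is a product of compact intervals of positive length. If $X$ is a box and $0<h\le1$, we set $X_h=X\cap h\Z^n$, which is assumed nonempty. For a real matrix $K$, the \emph{product} and the \emph{residuation} are
\[
(K\lambda)(x)=\max_y\big(K(x,y)+\lambda(y)\big),\qquad
(K\lres\mu)(y)=\min_x\big(\mu(x)-K(x,y)\big).
\]
Thus $K\lres\mu=-K^*(-\mu)$, where $K^*$ is the transpose of $K$. For two functions, we set $w\lres\psi=\inf(\psi-w)$.

The quadratic finite elements and the Lipschitz test functions are
\[
w_y^a(x)=-\tfrac a2|x-y|^2,\qquad z_{\hat x}(x)=-A|x-\hat x|_1,
\]
with $a,A>0$. (The parameters $a$ and $h$ are $1/c$ and $\Delta x$ in~\cite{AGL05}.) In the method of~\cite{AGL05}, $S^\delta w^a_y(x)$ is replaced by
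\begin{equation}\label{euler}
g_\delta(x,y)=\sup_{u\in U}\big(\delta\ell(x,u)+w^a_y(x+\delta f(x,u))\big).
\end{equation}
The mass and stiffness matrices are then
\[
A_h(\hat x,y)=\sup_{x\in X}\big(z_{\hat x}(x)+w^a_y(x)\big),\qquad
B_h(\hat x,y)=\sup_{x\in X}\big(z_{\hat x}(x)+g_\delta(x,y)\big),
\]
and $v^t$ is approximated by $\max_y(w^a_y+\lambda^t(y))$, where
\begin{equation}\label{step}
\lambda^0(y)=w^a_y\lres\phi,\qquad \lambda^{t+\delta}=A_h\lres(B_h\lambda^t).
\end{equation}

The \emph{cost} of an algorithm is the total number of arithmetic operations on real numbers, comparisons, memory accesses and evaluations of matrix entries.

\subsection{Envelopes of lines}
The next two lemmas are standard in planar computational geometry. The first one uses the tree of bridges of Overmars and van Leeuwen~\cite{OvL}. We give the proofs because the precise costs matter.

\begin{lem}\label{l-tree}
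Let $M_0$ be a power of two and $\lambda_0,\dots,\lambda_{M_0-1}\in\rmax$. After a preprocessing of cost $O(M_0)$, the number $\varphi_I(s)=\max_{i\in I}(si+\lambda_i)$ can be computed at cost $O(\log M)$, for any $s\in\R$ and any dyadic interval $I$ of $M\ge2$ indices.
\end{lem}
\begin{proof}
Let $I^-$ and $I^+$ be the left and right halves of $I$. If both contain a finite $\lambda_i$, then $\varphi_{I^+}-\varphi_{I^-}$ is continuous and piecewise affine with slopes at least $1$, so it has a unique zero $s_I$. Otherwise, set $s_I=+\infty$ if $\varphi_{I^+}\equiv-\infty$, and $s_I=-\infty$ if not. A maximizer for $\varphi_I(s)$ is found by going down the tree of dyadic intervals, from $J$ to $J^-$ if $s\le s_J$, and to $J^+$ otherwise.

We compute the $s_I$ by increasing length of $I$. Suppose that $s_I$ is finite. A given real number can be compared with the unknown $s_I$ at cost $O(\log M)$, by evaluating $\varphi_{I^+}-\varphi_{I^-}$ at this number. Hence the descents in $I^-$ and $I^+$ for the slope $s=s_I$ can be carried out at cost $O(\log^2M)$. They end at indices $i^-$ and $i^+$, and $s_I=(\lambda_{i^-}-\lambda_{i^+})/(i^+-i^-)$. The total cost is $O(\sum_{j\ge1}M_02^{-j}j^2)=O(M_0)$.
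\end{proof}

\begin{lem}\label{l-lines}
Let $\varphi_1,\dots,\varphi_k$ be affine functions on an interval $I$ of at most $M$ integers, $M\ge2$, and let $\varphi=\max_j\varphi_j$. The $k$ numbers $\min_I(\varphi-\varphi_j)$ can be computed at cost $O(k\log^2M)$.
\end{lem}
\begin{proof}
If $k\le M$, sort the slopes and compute the upper envelope, at cost $O(k\log M)$. If $k>M$, form $\lceil k/M\rceil$ groups of at most $M$ functions, tabulate the envelope of each group on $I$, and take the maximum of the tables. This also costs $O(k\log M)$. In both cases, a value of $\varphi$ is then available at cost $O(\log M)$. Each sequence $\varphi-\varphi_j$ is convex, and is minimized by bisection on the sign of its increments.
\end{proof}

\section{The multilevel max-plus product}\label{s-product}
In this section, $X$ and $Y$ are boxes of $\R^n$, $\Lambda\ge1$ and $h\le\tau\le1$. Implied constants depend only on $n$, $\Lambda$ and a bound on the diameters of $X$ and $Y$. We denote by $\kappa_{xy}$ the matrix $(\partial^2\kappa/\partial x_i\partial y_j)$.

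\begin{defin}[Twisted kernels and matrices]\label{d-twist}
A function $\kappa:X\times Y\to\R$ is \emph{$\Lambda$-twisted} if its gradient is $\Lambda$-Lipschitz and if, for all boxes $X'\subset X$ and $Y'\subset Y$ of diameter at most $1/\Lambda$, there is a matrix $F$ with $\|F\|\le\Lambda$ such that
\begin{equation}\label{twist}
\xi\cdot\kappa_{xy}F\xi\ge|\xi|^2\quad\text{for all }\xi\in\R^n,\text{ almost everywhere in }X'\times Y'.
\end{equation}
A matrix $K\in\R^{X_h\times Y_h}$ is \emph{$\Lambda$-twisted at scale $\tau$} if $K-\kappa$ is $\Lambda\tau$-Lipschitz on $X_h\times Y_h$ for some $\Lambda$-twisted function $\kappa$.
\end{defin}

A $C^2$ function with $\det\kappa_{xy}\neq0$ everywhere is $\Lambda$-twisted for $\Lambda$ large: take for $F$ the value of $2\kappa_{xy}^{-1}$ at a point of $X'\times Y'$, and use uniform continuity. Errors of size $h^2$ on the entries form a $2h$-Lipschitz perturbation, so they only change $\Lambda$. Moreover, \eqref{twist} implies $\|F^{-1}\|\le\Lambda$, and the choice of $\Lambda^2F^{-1}$ shows that $K^*$ is $\Lambda^3$-twisted at scale $\tau$.

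Number the points of $X_h$ and of $Y_h$ from $0$ along each axis. Let $M_0$ be the least power of two greater than all these indices, so that $M_0h=O(1)$. For a power of two $M\le M_0$, a \emph{cell of size $M$} is the set of points of $X_h$, or of $Y_h$, whose multi-index lies in a given dyadic cube $Mj+\{0,\dots,M-1\}^n$, provided this set is nonempty. A \emph{block of size $M$} is a product $Q\times R$ of two such cells, $Q\subset X_h$ and $R\subset Y_h$.

We fix a matrix $K$ that is $\Lambda$-twisted at scale $\tau$, and a vector $\lambda\in\rmax^{Y_h}$ that is not identically $-\infty$. We set $\mu=K\lambda$ and define the \emph{gap}
\[
\gamma(x,y)=\mu(x)-K(x,y)-\lambda(y)\in[0,+\infty].
\]

\begin{lem}\label{l-count}
Let $r=Mh\ge\tau$ and $\theta>0$. The number of blocks of size $M$ containing a pair with $\gamma\le\theta r^2$ is $O(r^{-n})$, with a constant that also depends on $\theta$.
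\end{lem}
\begin{proof}
Choose one such pair in each of these blocks. The set $X\times Y$ is covered by $O(1)$ products $X'\times Y'$ as in Definition~\ref{d-twist}, so it suffices to count the chosen pairs in one product. Let $(x,y)$ and $(x',y')$ be two of them, and set $\xi=x-x'$, $\eta=y-y'$. Their cross difference satisfies
\begin{align*}
\Delta K&:=K(x,y)+K(x',y')-K(x,y')-K(x',y)\\
&=\gamma(x,y')+\gamma(x',y)-\gamma(x,y)-\gamma(x',y')\ge-2\theta r^2.
\end{align*}
On the other hand, $\Delta\kappa=\xi\cdot D\eta$ for a matrix $D$ such that $\|D\|\le\Lambda$ and $\xi\cdot DF\xi\ge|\xi|^2$. When $\kappa$ is smooth, $D$ is the mean of $\kappa_{xy}(x'+s\xi,y'+t\eta)$ over $(s,t)\in[0,1]^2$. The general case follows by mollification for interior points, and then by continuity, since the conditions on $D$ define a compact convex set. Writing $\eta=-F\xi+(F\xi+\eta)$, and using $|\Delta K-\Delta\kappa|\le2\Lambda\tau|\xi|$, we get
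\[
\Delta K\le-|\xi|^2+\Lambda|\xi|\,|F\xi+\eta|+2\Lambda r|\xi|.
\]
If $|F\xi+\eta|\le r$, then $|\xi|^2\le3\Lambda r|\xi|+2\theta r^2$. Hence $|\xi|=O(r)$ and $|\eta|\le\Lambda|\xi|+r=O(r)$. Since the chosen pairs lie in distinct blocks, a set of diameter $r$ contains the point $Fx+y$ for only $O(1)$ of them. All these points lie in a set of diameter at most $2$, which is covered by $O(r^{-n})$ sets of diameter $r$.
\end{proof}

For a block $Q\times R$, let $K_{QR}$ be the affine function on the block that agrees with $K$ at the lowest corner and at the adjacent corners. It is determined by at most $2n+1$ entries.

\begin{lem}\label{l-affine}
On a block of size $M$ with $r=Mh\ge\tau$, we have $|K-K_{QR}|\le e_M$, where $e_M=12n^2\Lambda r^2$.
\end{lem}
\begin{proof}
Let $\zeta_0$ be the lowest corner. The block has diameter at most $\sqrt{2n}\,r$. Therefore $K(\zeta)$ differs from $K(\zeta_0)+\nabla\kappa(\zeta_0)\cdot(\zeta-\zeta_0)$ by at most $n\Lambda r^2+\sqrt{2n}\Lambda\tau r\le3n\Lambda r^2$. Interpolation reproduces affine functions. Its weights are $t_1,\dots,t_{2n}\in[0,1]$ and $1-\sum_it_i$, so it multiplies the sup-norm by at most $4n-1$. The error is thus at most $4n\cdot3n\Lambda r^2$.
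\end{proof}

The algorithm is the following. It uses $\Lambda$, $\tau$ and entries of $K$, but neither $\kappa$ nor $F$.
\begin{enumerate}
\item Apply the preprocessing of Lemma~\ref{l-tree} to $\lambda$ on each line of $Y_h$ parallel to the first axis, padded with $-\infty$. Set $M=M_0$, and declare the block $X_h\times Y_h$ \emph{active}.
\item While $Mh>\tau$, do the following.
\begin{enumerate}
\item For each active block, compute $K_{QR}$ and the coefficients of the affine function
\[
\mu_{QR}(x)=\max_{y\in R}\big(K_{QR}(x,y)+\lambda(y)\big).
\]
Discard the block if $\mu_{QR}\equiv-\infty$.
\item Let $\mu_Q$ be the maximum of the $\mu_{QR}$ over the active blocks with first factor $Q$. \emph{Keep} $Q\times R$ if $\min_{x\in Q}(\mu_Q-\mu_{QR})(x)\le2e_M$.
\item Replace $M$ by $M/2$. The new active blocks are the blocks of size $M$ contained in a kept block.
\end{enumerate}
\item For each $x\in X_h$, return the maximum of $K(x,y)+\lambda(y)$ over the $y$ such that $(x,y)$ lies in an active block.
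\end{enumerate}
The active blocks are stored as one list for each cell $Q$. The functions $\mu_Q$ are used only through Lemma~\ref{l-lines}.

\begin{thm}\label{th-product}
Let $K$ be $\Lambda$-twisted at scale $\tau$. For every $\lambda\in\rmax^{Y_h}$, the vector $K\lambda$ can be computed exactly at cost
\[
O\big((\tau/h)^n\,h^{-n}\big).
\]
The same holds for $K\lres\nu$, for every $\nu\in\R^{X_h}$. In particular, the cost is $O(h^{-n})$ when $K$ is the restriction of a fixed $C^2$ function with invertible mixed Hessian.
\end{thm}
\begin{proof}
By transposition, it suffices to treat $K\lambda$, and we may assume $\lambda\not\equiv-\infty$. We show by induction that every pair with zero gap lies in an active block. This is true initially. Assume it at size $M$, with $Mh>\tau$. By Lemma~\ref{l-affine}, for every active block and every $x\in Q$,
\[
\Big|\mu_{QR}(x)-\max_{y\in R}\big(K(x,y)+\lambda(y)\big)\Big|\le e_M,
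\]
unless both terms are $-\infty$. The induction hypothesis then gives $|\mu_Q-\mu|\le e_M$ on $Q$. For the blocks not discarded in (a), we obtain
\begin{equation}\label{sandwich}
\Big|\min_Q(\mu_Q-\mu_{QR})-\min_{Q\times R}\gamma\Big|\le2e_M.
\end{equation}
So a block containing a pair with zero gap is kept. This completes the induction, and shows that Step~3 returns $\mu$.

By~\eqref{sandwich} again, a kept block contains a pair with $\gamma\le4e_M$. It has at most $4^n$ children. Lemma~\ref{l-count}, with $\theta=48n^2\Lambda$, shows that there are $O((Mh)^{-n})$ active blocks at each size $M$ reached by the algorithm.

A cell of size $M$ is a union of at most $M^{n-1}$ segments parallel to the first axis. Since $K_{QR}$ is the sum of an affine function of $x$ and a linear function of $y$, part (a) needs one query of Lemma~\ref{l-tree} for each segment of $R$. For part (b), we apply Lemma~\ref{l-lines} on each segment of $Q$, to the functions $\mu_{QR}$ in the list of $Q$. Altogether, this costs $O(M^{n-1}\log^2M)$ per active block. The cost of Step~2 is therefore of order at most
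\[
\sum_{M=2,4,8,\dots}(Mh)^{-n}M^{n-1}\log^2M=h^{-n}\sum_{M=2,4,8,\dots}\frac{\log^2M}{M}=O(h^{-n}).
\]
Step~1 costs $O(M_0^n)=O(h^{-n})$. In Step~3 we have $M\le\tau/h$, and the cost is $O((Mh)^{-n}M^{2n})=O((\tau/h)^nh^{-n})$.
\end{proof}

\section{Small time twist of the stiffness matrix}\label{s-fem}
Let $X$ be a box with vertices in $h\Z^n$ and sides at least $2h$. The test functions are centered at the points of $X_h$, and the finite elements at the points of a subset of $Y_h$, for some box $Y$. We extend the vectors of coefficients to $Y_h$ by $-\infty$. We consider two sets of assumptions.
\begin{itemize}
\item[(A1)] The maps $f$ and $\ell$ are bounded, and Lipschitz in $x$ uniformly in $u$.
\item[(A2)] The set $U$ is closed and convex, $f$ and $\ell$ are $C^2$ near $X\times U$, $f$ is affine in $u$, and $\ell_{uu}\le-\alpha I$ on $X\times U$ for some $\alpha>0$.
\end{itemize}
Assumption (A1) consists of (H2) and (H3) of~\cite{AGL05}. Assumption (A2) is close to that of the concavity result~\cite[Proposition~4]{AGL05}, but it allows dynamics that are nonlinear in the state.

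Expanding the square in~\eqref{euler} gives $g_\delta(x,y)=w^a_y(x)+\delta\rho(x,y)$, where $\rho=\sup_{u\in U}\Psi(\cdot,u)$ and
\[
\Psi(\zeta,u)=\ell(x,u)+a(y-x)\cdot f(x,u)-\tfrac{a\delta}2|f(x,u)|^2,\qquad\zeta=(x,y).
\]

\begin{lem}\label{l-euler}
Under \textup{(A1)}, $\rho$ is Lipschitz on $X\times Y$, uniformly in $\delta\in[0,1]$. Under \textup{(A2)}, there exist $\delta_0>0$ and $\Lambda$ such that, for $0\le\delta\le\delta_0$, the function $g_\delta$ is $\Lambda$-twisted and strongly concave in $x$.
\end{lem}
\begin{proof}
Under (A1), the functions $\Psi(\cdot,u)$ are uniformly bounded and uniformly Lipschitz, whence the first assertion.

Under (A2), $\Psi(\zeta,\cdot)$ is strongly concave with modulus $\alpha$, so it has a unique maximizer $u(\zeta)$. Fix $u_0\in U$. The first order optimality conditions give
\begin{align*}
\alpha|u(\zeta)-u_0|&\le|\nabla_u\Psi(\zeta,u_0)|,\\
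\alpha|u(\zeta)-u(\zeta')|&\le|\nabla_u\Psi(\zeta,u(\zeta'))-\nabla_u\Psi(\zeta',u(\zeta'))|.
\end{align*}
Thus $u(\cdot)$ is bounded, and then Lipschitz, uniformly in $\delta\in[0,1]$. By the envelope theorem, $\nabla\rho(\zeta)=\nabla_\zeta\Psi(\zeta,u(\zeta))$, and this map has a Lipschitz constant $C_1>0$ independent of $\delta$. Let $\delta_0=\min(1,a/(2C_1))$. For $\delta\le\delta_0$, the matrices $(g_\delta)_{xy}-aI$ and $(g_\delta)_{xx}+aI$ have norm at most $a/2$ almost everywhere. This gives strong concavity, and~\eqref{twist} with $F=(2/a)I$.
\end{proof}

Theorem~\ref{th-product} does not apply directly to $A_h$ and $B_h$. When the centers are far apart, the slope of the test function saturates, and the mixed Hessian degenerates. As in the classical finite element method, we pass to element matrices. Let $X^-=\{x\mid x+[0,h]^n\subset X\}$. For $\sigma\in\{0,1\}^n$, $x\in X^-_h$, $\hat x\in X_h$ and $y\in Y_h$, set
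\begin{align}
K^\delta_\sigma(x,y)&=\max_{e\in[0,h]^n}\big(g_\delta(x+e,y)-A|e-h\sigma|_1\big),\label{element}\\
D_\sigma(\hat x,x)&=-A|\hat x-x-h\sigma|_1.\notag
\end{align}
Problem~\eqref{element} is the one defining $B_h(x+h\sigma,y)$, restricted to one cube of the mesh.

\begin{lem}\label{l-assembly}
In the max-plus sense, $B_h=\max_\sigma D_\sigma K^\delta_\sigma$ and $A_h=\max_\sigma D_\sigma K^0_\sigma$.
\end{lem}
\begin{proof}
No coordinate $\hat x_i$ lies in the open interval $(x_i,x_i+h)$. Hence, for $e\in[0,h]^n$,
\[
|\hat x-x-e|_1=\min_\sigma\big(|\hat x-x-h\sigma|_1+|e-h\sigma|_1\big).
\]
It remains to insert this in the definitions of $B_h$ and $A_h$, since the cubes $x+[0,h]^n$ cover $X$.
\end{proof}

\begin{thm}\label{th-fem}
In the above setting, count the evaluation of~\eqref{element} as one unit. For any real vector $\lambda$ of coefficients, $A_h\lres(B_h\lambda)$ can be computed exactly at cost
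\begin{itemize}
\item[(i)] $O(h^{-n}(1+\delta/h)^n)$, under \textup{(A1)}, for $\delta\le1$;
\item[(ii)] $O(h^{-n})$, under \textup{(A2)}, for $\delta\le\delta_0$.
\end{itemize}
The constants do not depend on $h$, $\delta$, $A$ or $\lambda$. In case \textup{(ii)}, all the problems~\eqref{element} are concave.
\end{thm}
\begin{proof}
In case (ii), for each $e\in[0,h]^n$, the function $g_\delta(x+e,y)-g_\delta(x,y)$ has a gradient of norm at most $\Lambda\sqrt n\,h$ on $X^-\times Y$. Adding constants and taking a supremum preserves this Lipschitz bound. So $K^\delta_\sigma-g_\delta$ is $O(h)$-Lipschitz, and $K^\delta_\sigma$ is twisted at scale $h$, with a constant independent of $h$, $\delta$ and $A$. Concavity follows from Lemma~\ref{l-euler}.

In case (i), the same argument shows that $K^\delta_\sigma(x,y)-w^a_y(x)$ is $O(h+\delta)$-Lipschitz. So $K^\delta_\sigma$ is twisted at scale $\max(h,\delta)$. In both cases, $K^0_\sigma$ is twisted at scale $h$.

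Each $D_\sigma$ is a submatrix of $(-A|\hat x-\hat x'|_1)_{\hat x,\hat x'\in X_h}$. A product by this symmetric matrix costs $O(h^{-n})$: along each axis in turn, perform the forward sweep $\nu_i\leftarrow\max(\nu_i,\nu_{i-1}-Ah)$ and then the analogous backward sweep, as in~\cite{FH}. By Lemma~\ref{l-assembly},
\[
B_h\lambda=\max_\sigma D_\sigma(K^\delta_\sigma\lambda),\qquad
A_h\lres\nu=\min_\sigma K^0_\sigma\lres(D_\sigma\lres\nu).
\]
We conclude by $2^{n+1}$ applications of Theorem~\ref{th-product}.
\end{proof}

\begin{rem}
Since~\eqref{step} is computed exactly, every error estimate for this recursion remains valid. For instance, when the estimate $O(\delta+h/\delta)$ of~\cite[Theorem~9]{AGL05} applies, an accuracy $\eps$ is reached with $\delta$ of order $\eps$ and $h$ of order $\eps^2$. Under (A2), the time steps then cost $O(\eps^{-2n-1})$ in all, against $\eps^{-4n-1}$ with full matrices.
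\end{rem}

\section{Error and complexity analysis}\label{s-opt}
To reach the order $\eps^{-n/2}$, we need an error $O(h^2)$ with a number of time steps independent of $h$. Such an estimate is known when the value function is both semiconvex and semiconcave, see~\cite[Theorem~5.1]{AGLiu}. In order to allow kinks, we project each propagated element separately, as Fleming and McEneaney do, and we let the Hessian of the elements grow with time. We make the following assumption.
\begin{itemize}
\item[(A3)] The state space is $\R^n$, and $f$ and $\ell$ are continuous. The supremum in~\eqref{HJ} is attained at a control $u^*(x,p)$ depending continuously on $(x,p)$. The gradient of $H$ exists and is $\Gamma$-Lipschitz, with $\Gamma>0$.
\end{itemize}
By the argument of Lemma~\ref{l-euler}, this holds on $\R^n$ if $U$ is closed and convex, $f$ is affine, and $\ell$ is $C^2$ with $\ell_{uu}\le-\alpha I$ and with $\ell_{xx}$, $\ell_{xu}$ bounded, as in~\cite[Proposition~4]{AGL05}.

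\begin{lem}\label{l-flow}
Assume \textup{(A3)} and let $\bar a\ge1$. There is $\delta_1>0$ such that, for $0<\delta\le\delta_1$, $1\le a\le\bar a$ and $b=(1+5\Gamma\delta)a$, the function $g(x,y)=S^\delta w^a_y(x)$ has the following properties.
\begin{itemize}
\item[(a)] The map $(x,y)\mapsto\nabla_xg(x,y)-a(y-x)$ is well defined and $\frac12$-Lipschitz.
\item[(b)] The function $g(\cdot,y)+\frac b2|\cdot|^2$ is strongly convex with modulus $\Gamma\delta$.
\item[(c)] For some $\Lambda$, the kernel $\kappa(y',y)=w^b_{y'}\lres g(\cdot,y)$ is $\Lambda$-twisted on every product of boxes.
\end{itemize}
\end{lem}
\begin{proof}
We first let $H$ be any smooth function, convex in $p$, with $\Gamma$-Lipschitz gradient, and we prove these properties for the classical solution of~\eqref{HJ} starting from $w^a_y$. The constants $C,C_2,C_3$ depend only on $\Gamma$ and $\bar a$. The characteristics are given by
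\[
\dot x_t=-H_p(x_t,p_t),\qquad\dot p_t=H_x(x_t,p_t),\qquad p_0=a(y-x_0).
\]
By Gronwall's lemma, for $t\le1$, the increments $x_t-x_0$ and $p_t-p_0$ are $Ct$-Lipschitz in $(x_0,y)$. For small $t$, the map $(x_0,y)\mapsto(x_t,y)$ is therefore a diffeomorphism of $\R^{2n}$ with a $2$-Lipschitz inverse. The method of characteristics gives a smooth solution $g^t$, with $\nabla_xg^t(x_t,y)=p_t$ and $\nabla_yg^t(x_t,y)=-p_0$. At $(x_t,y)$, the gradient of $g^t(x,y)-w^a_y(x)$ equals
\[
\big(p_t-p_0+a(x_t-x_0),\ a(x_0-x_t)\big).
\]
The Hessian of this difference thus has norm at most $C_2t$. We require $C_2\delta_1\le\frac12$, which gives (a).

Along a characteristic, $P=g^t_{xx}$ satisfies $P(0)=-aI$, $\|P\|\le a+\frac12$, and
\[
\dot P=H_{xx}+H_{xp}P+PH_{px}+PH_{pp}P\ge-\Gamma(2+2a)I\ge-4\Gamma aI,
\]
because $H_{pp}\ge0$. At time $\delta$, we get
\[
\Gamma\delta I\le P+bI\le C_3\delta I,\qquad C_3=C_2+5\Gamma\bar a.
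\]
This proves (b).

The minimizer $x^*$ defining $\kappa(y',y)$ solves $\nabla_xg(x^*,y)+b(x^*-y')=0$. It is Lipschitz in $(y',y)$, with a constant depending on $\Gamma,\bar a,\delta$. So is $\nabla\kappa=(b(y'-x^*),\nabla_yg(x^*,y))$. Differentiation gives $\kappa_{y'y}=b(P+bI)^{-1}g_{xy}$. Since $\|g_{xy}-aI\|\le C_2\delta$,
\[
\xi\cdot\kappa_{y'y}\xi\ge b\Big(\frac a{C_3\delta}-\frac{C_2}\Gamma\Big)|\xi|^2\ge|\xi|^2
\]
for $\delta_1$ small enough. This proves (c), with $F=I$.

Now let $H$ be as in (A3). Mollification preserves convexity in $p$ and the constant $\Gamma$. The characteristics of the mollified Hamiltonians converge locally uniformly. So do the solutions $g^t$ and their first derivatives in $(x,y,t)$, and, by (b), the kernels $\kappa$. The limit $g^t$ is a $C^1$ solution of~\eqref{HJ}, and the uniform estimates above pass to the limit.

It remains to identify $g^\delta(\cdot,y)$ with $S^\delta w^a_y$. Along any admissible trajectory, \eqref{HJ} gives $\frac d{ds}g^{\delta-s}(x(s),y)\le-\ell(x(s),u(s))$. Equality holds along a characteristic run backwards with the control $u^*$, which is admissible because $H_p(x,p)=f(x,u^*(x,p))$. Integrating over $[0,\delta]$ concludes the proof.
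\end{proof}

Given $T>0$ and $a_0\ge1$, put $\bar a=a_0e^{5\Gamma T}$. Fix once and for all an integer $N$ such that $\delta=T/N\le\delta_1$, and let $a_k=a_0(1+5\Gamma\delta)^k$, so that $a_k\le\bar a$ for $k\le N$. For a box $Y$ and $y,y'\in Y_h$, the scheme is
\begin{gather}
\lambda^0(y)=w_y^{a_0}\lres\phi,\qquad K_k(y',y)=w^{a_{k+1}}_{y'}\lres S^\delta w^{a_k}_y,\label{oracle}\\
\lambda^{k+1}=K_k\lambda^k\quad(0\le k<N),\qquad v_h=\max_{y\in Y_h}\big(w_y^{a_N}+\lambda^N(y)\big).\notag
\end{gather}
Under the assumptions of the next theorem, each number in~\eqref{oracle} is the minimum of a strongly convex function on $\R^n$. We count its computation, by a deterministic routine with error at most $h^2$, as one unit. The work spent inside this routine, such as the integration of characteristics, is not counted.

\begin{thm}\label{th-opt}
Assume \textup{(A3)}. Let $T,L>0$ and $a_0\ge1$, and let $X_0$ be a box. There exist a box $Y$ and a constant $C$ such that the following holds whenever $\phi+\frac{a_0-1}2|\cdot|^2$ is convex and $v^t$ is finite and $L$-Lipschitz for $0\le t\le T$.
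\begin{itemize}
\item[(i)] For $h\le1$, the coefficients of $v_h$ are obtained at cost at most $Ch^{-n}$, and $|v_h-v^T|\le Ch^2$ on $X_0$. Hence an accuracy $\eps\le1$ costs $O(\eps^{-n/2})$.
\item[(ii)] If a maximum of $p$ functions of the form $w_y^a+\textup{constant}$, with $a\ge a_N$, is within $\eps$ of $v^T$ on $X_0$, then $p\ge\eps^{-n/2}/C$.
\end{itemize}
\end{thm}
\begin{proof}
Below, $C$ denotes constants independent of $h$, $x$ and $\phi$. By Lemma~\ref{l-flow}(c) and the comments after Definition~\ref{d-twist}, the computed matrices are twisted at scale $h$. Theorem~\ref{th-product} gives the cost, for any fixed $Y$. Max-plus products are nonexpansive, so the errors in~\eqref{oracle} change $v_h$ by at most $(N+1)h^2$. We may therefore assume that~\eqref{oracle} is exact.

We use two elementary facts. First, suppose that $\chi+\frac a2|\cdot|^2$ is strongly convex with modulus $\theta$, that $q$ is a subgradient of the semiconvex function $\chi$ at $x$, and that $y\in h\Z^n$ is nearest to $x+q/a$. Then $\chi-w_y^a$ has a subgradient of norm at most $a\sqrt n\,h$ at $x$, so
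\begin{equation}\label{touch}
w_y^a(x)+(w_y^a\lres\chi)\ge\chi(x)-\frac{na^2h^2}{2\theta}.
\end{equation}
Second, suppose that $\chi\le v^t$ and that $\nabla\chi$ is $\beta$-Lipschitz. Comparing the two functions at distance $1$ from $x$, in the direction of $\nabla\chi(x)$, gives
\begin{equation}\label{slope}
|\nabla\chi(x)|\le L+\beta/2+v^t(x)-\chi(x).
\end{equation}

To a chain $y_0,\dots,y_k$ of points of $h\Z^n$, associate the function
\[
\psi=w_{y_k}^{a_k}+\sum_{j<k}K_j(y_{j+1},y_j)+\lambda^0(y_0),
\]
where~\eqref{oracle} is used on all of $h\Z^n$. Since $w^{a_{j+1}}_{y'}+K_j(y',y)\le S^\delta w^{a_j}_y$ and $S^\delta$ is monotone, we have $\psi\le v^{k\delta}$. In particular, $v_h\le v^T$. We claim that, for $k\le N$ and $x\in\R^n$, some chain satisfies
\begin{equation}\label{chain}
\psi(x)\ge v^{k\delta}(x)-Ch^2,\qquad\max_{j\le k}|y_j|\le C(1+|x|).
\end{equation}
For $k=0$, this is~\eqref{touch} with $\chi=\phi$, $\theta=1$ and $|q|\le L$.

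Assume the claim for some $k<N$, and let $x\in\R^n$. Take a trajectory starting from $x$ that is $h^2$-optimal for $S^\delta v^{k\delta}(x)$, and let $x'$ be its endpoint. Take the chain given by the claim at $x'$, and its function $\psi$. Then $\chi=S^\delta\psi$ satisfies
\[
\chi\le v^{(k+1)\delta},\qquad\chi(x)\ge v^{(k+1)\delta}(x)-Ch^2.
\]
By~\eqref{slope}, applied to $\chi$ at $x$ and to $\psi$ at $x'$, we have $|\nabla\chi(x)|\le C$ and $|x'-y_k|\le C$. Lemma~\ref{l-flow}(a) and $a_k\ge1$ give
\[
|y_k-x|\le|\nabla\chi(x)|+C+\tfrac12(|x|+|y_k|).
\]
Hence $|y_k|\le C(1+|x|)$. The same bound follows for $x'$, and then for the whole chain. Let $y_{k+1}\in h\Z^n$ be nearest to $x+\nabla\chi(x)/a_{k+1}$. The function of the extended chain is $w^{a_{k+1}}_{y_{k+1}}+(w^{a_{k+1}}_{y_{k+1}}\lres\chi)$. Lemma~\ref{l-flow}(b) and~\eqref{touch}, with $\theta=\Gamma\delta$, prove the claim for $k+1$.

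Choose $Y$ so large that it contains all the chains satisfying~\eqref{chain} with $k=N$ and $x\in X_0$. Then $v_h\ge v^T-Ch^2$ on $X_0$, which proves (i).

The function $v^T$ is the supremum of the functions $\chi$ obtained at the last step, as $x$ and $h$ vary. So $v^T+\frac{a_N}2|\cdot|^2$ is strongly convex with modulus $\Gamma\delta$. Suppose that one of the quadratic functions in (ii), say $w$, attains the maximum at two points $x,x'\in X_0$. Then $v^T-w$ is at most $\eps$ at these points, and at least $-\eps$ at their midpoint. It follows that $\Gamma\delta|x-x'|^2/8\le2\eps$. Thus $X_0$ is covered by $p$ sets of diameter $O(\sqrt\eps)$, which proves (ii).
\end{proof}

For $C^2$ functions, the lower bound (ii) is due to Gaubert, McEneaney and Qu, who give the exact asymptotics~\cite[Theorem~3.2]{GMQ}. Part (i) shows that, in the above cost model, computing the coefficients is of the same order as listing them.

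\section{Examples and lower bounds}\label{s-ex}
The results of this paper are asymptotic. We have not optimized the constants, nor tested the algorithm numerically. We end with two examples and with the role of the twist condition.

\begin{exmp}[Controlled pendulum]
Let $n=2$, $U=\R$, $f(x,u)=(x_2,u-\sin x_1)$ and $\ell(x,u)=\ell_0(x)-u^2/2$, with $\ell_0$ of class $C^2$. Assumption (A2) holds. With $c=1/a$,
\[
g_\delta(x,y)=\delta\ell_0(x)-\frac{(x_1+\delta x_2-y_1)^2}{2c}-\frac{(x_2-\delta\sin x_1-y_2)^2}{2(c+\delta)}.
\]
Each coordinate of $y$ is coupled with both coordinates of $x$. The mixed Hessian has determinant $(1+\delta^2\cos x_1)/(c(c+\delta))$. So $g_\delta$ is twisted for every fixed $\delta<1$, and the proof of Theorem~\ref{th-fem} gives a cost $O(h^{-2})$ per time step.
\end{exmp}

\begin{exmp}[Bounded speed]\label{ex-flat}
Let $f(x,u)=u$, $U=[-1,1]^n$, $\ell=0$, $a=1$ and $\delta=\tau$. Then
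\[
g_\tau(x,y)=-\tfrac12\operatorname{dist}(y-x,\tau U)^2.
\]
As a function of $y-x$, the sum $g_\tau+\frac12|x-y|^2$ has for gradient the projection on $\tau U$. It is therefore $\sqrt{2n}\,\tau$-Lipschitz in $(x,y)$. Take $X=Y=[0,1]^n$, with $1/h$ an integer and $h\le\tau\le1$. Every row of the restriction of $g_\tau$ to $X_h\times Y_h$ attains its maximum $0$ at least $(\tau/h)^n$ times. Thus, without strong concavity in the control, the number of optimal pairs can be superlinear.
\end{exmp}

The following lower bounds concern deterministic algorithms that know the matrix only through its entries. They do not exclude faster algorithms using the structure of a particular control problem.

\begin{prop}
Let $X=Y=[0,1]^n$, and let $1/h$ be an integer.
\begin{itemize}
\item[(i)] Let $\Lambda\ge1+\sqrt{2n}$ and $h\le\tau\le1$. An algorithm that computes $K\lambda$ exactly for all matrices that are $\Lambda$-twisted at scale $\tau$ reads at least $(\tau/h)^nh^{-n}$ entries in the worst case.
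\item[(ii)] Let $0\le k\le n$. If $K$ is the restriction of a fixed $C^2$ function $\kappa$ such that $\kappa_{xy}$ has rank at least $k$ everywhere, then $K\lambda$ can be computed exactly at cost $O(h^{-(2n-k)})$. For some such $\kappa$, every algorithm that is exact on a $C^2$ neighborhood of $\kappa$ reads at least $h^{-(2n-k)}$ entries in the worst case.
\end{itemize}
\end{prop}
\begin{proof}
For (i), run the algorithm on the matrix of Example~\ref{ex-flat}, with $\lambda=0$. If a zero entry is not read, raise it to $h^2$. This perturbation is $h$-Lipschitz, so the new matrix is still $\Lambda$-twisted at scale $\tau$. The algorithm returns the same vector, although the product has changed.

For the upper bound in (ii), we may assume $k\ge1$. Cover $X\times Y$ by finitely many products of boxes, on each of which a fixed $k\times k$ submatrix of $\kappa_{xy}$ is invertible. Freeze the other $n-k$ coordinates of $x$ and of $y$. This gives $O(h^{-2(n-k)})$ kernels in dimension $k$, which are twisted with a common constant by uniform continuity. Each product costs $O(h^{-k})$ by Theorem~\ref{th-product}, and $K\lambda$ is obtained by taking maxima of the results.

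For the lower bound, take $\kappa=-\frac12\sum_{i\le k}(x_i-y_i)^2$ and $\lambda=0$. At least $h^{-(2n-k)}$ entries are equal to $0$, the maximum of their row. Let $\omega$ be a smooth function supported in the open unit ball of $\R^{2n}$, with $\omega(0)=1$. If a zero entry $\zeta$ is not read, add $\eta h^2\omega((\cdot-\zeta)/h)$ to $\kappa$, with $\eta>0$ small. This perturbation has $C^2$ norm $O(\eta)$, modifies no other entry, and changes the product.
\end{proof}

\begin{thebibliography}{99}
\bibitem{SMAWK} A.~Aggarwal, M.~Klawe, S.~Moran, P.~Shor and R.~Wilber. Geometric applications of a matrix-searching algorithm. \emph{Algorithmica} 2 (1987), 195--208.
\bibitem{AGL05} M.~Akian, S.~Gaubert and A.~Lakhoua. The max-plus finite element method for optimal control problems: further approximation results. \emph{Proc. CDC-ECC'05}, 2005. arXiv:math/0509250.
\bibitem{AGL08} M.~Akian, S.~Gaubert and A.~Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. \emph{SIAM J. Control Optim.} 47 (2008), 817--848.
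\bibitem{AGLiu} M.~Akian, S.~Gaubert and S.~Liu. An adaptive multi-level max-plus method for deterministic optimal control problems. arXiv:2304.10342, 2023.
\bibitem{BZY} G.~Bao, Y.~Zhang and J.~Yu. A $c$-transform optimal transport method for high-contrast freeform reflector design. arXiv:2609.19663, 2026.
\bibitem{BFZ} A.~Bouillard, E.~Faou and M.~Zavidovique. Fast weak-KAM integrators for separable Hamiltonian systems. \emph{Math. Comp.} 85 (2016). arXiv:1210.4090.
\bibitem{CPT} G.~Carlier, P.~Pegon and L.~Tamanini. Convergence rate of general entropic optimal transport costs. \emph{Calc. Var. Partial Differential Equations} 62 (2023).
\bibitem{FH} P.~Felzenszwalb and D.~Huttenlocher. Distance transforms of sampled functions. \emph{Theory of Computing} 8 (2012), 415--428.
\bibitem{FM} W.~H. Fleming and W.~M. McEneaney. A max-plus-based algorithm for a Hamilton-Jacobi-Bellman equation of nonlinear filtering. \emph{SIAM J. Control Optim.} 38 (2000), 683--710.
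\bibitem{GMQ} S.~Gaubert, W.~McEneaney and Z.~Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. \emph{Proc. CDC-ECC 2011}. arXiv:1109.5241.
\bibitem{KLF} M.~Klaas, D.~Lang and N.~de Freitas. Fast maximum a posteriori inference in Monte Carlo state spaces. \emph{Proc. AISTATS}, 2005.
\bibitem{Lucet} Y.~Lucet. Faster than the fast Legendre transform, the linear-time Legendre transform. \emph{Numer. Algorithms} 16 (1997), 171--185.
\bibitem{MPW} R.~J. McCann, B.~Pass and M.~Warren. Rectifiability of optimal transportation plans. \emph{Canad. J. Math.} 64 (2012), 924--934.
\bibitem{Minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29 (1962), 341--346.
\bibitem{OvL} M.~H. Overmars and J.~van Leeuwen. Maintenance of configurations in the plane. \emph{J. Comput. System Sci.} 23 (1981), 166--204.
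\bibitem{SS} B.~Schmitzer and C.~Schn\"orr. A hierarchical approach to optimal transport. \emph{Proc. Scale Space and Variational Methods in Computer Vision}, 2013.
\end{thebibliography}
\end{document}
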